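# EXCEPTIONAL SETS FOR WEAK SUBDIFFERENTIALS OF LIPSCHITZ MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\mathbb R^m$ be ordered by a closed convex pointed cone with nonempty interior. We study the set of points at which a Lipschitz mapping from $\mathbb R^n$ to $\mathbb R^m$ has no weak subgradient in the sense of the contingent epiderivative. For single-valued mappings with $n=m\ge3$, these exceptional sets are exactly the uniformly purely unrectifiable $G_{\delta\sigma\delta}$ sets. This description is false for $n=m=2$. For all $n$ and $m$, we characterize the Radon measures that vanish on all exceptional sets of single-valued mappings. For Lipschitz mappings with compact convex values and $m\ge2$, the sets of points at which some weakly efficient value has no weak subgradient are exactly the analytic sets.

**Key words:** *weak subgradient, set-valued mapping, Lipschitz mapping, purely unrectifiable set, Zahorski's theorem*

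**Mathematics Subject Classification:** *49J52, 49J53, 26B05, 28A05*

## 1 Introduction

Yang [15] introduced weak subgradients for set-valued mappings. He, Chen and Jahn [3], and Li and Guo [8] proved existence theorems for such subgradients by separation and Hahn–Banach arguments, which need some form of convexity. Song [14] defined a larger weak subdifferential through the contingent epiderivative. Huang [6] observed that all these subdifferentials are empty for $F(x)=[-|x|,+\infty)$ at the origin. He therefore introduced a still larger one through the circatangent epiderivative, proved an existence theorem for it, and used it in a Lagrange multiplier rule for nonconvex problems. Huang's example has one criterion and one bad point. This raises the following question: with $m$ criteria, which sets of bad points can a Lipschitz mapping have? These *exceptional sets* show where the circatangent construction is needed to obtain a weak subgradient at all.

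The corresponding question for derivatives has a long history. Zahorski [16] proved that the non-differentiability sets of Lipschitz functions on the line are exactly the null $G_{\delta\sigma}$ sets. Alberti, Csörnyei and Preiss [1] described, in terms of width, the sets contained in non-differentiability sets of Lipschitz self-maps of $\mathbb R^n$. Alberti and Marchese [2] found the sharp form of Rademacher's theorem for a Radon measure, and Marchese and Schioppa [10] constructed functions with prescribed blow-ups. The closest results to ours are those of Maleva and Preiss [9]. They constructed functions that are extremely non-differentiable on a given uniformly purely unrectifiable set, and realized certain $F_\sigma$ sets exactly as non-differentiability sets. Dymond and Maleva [5] showed that typical Lipschitz mappings are extremely non-differentiable on a given purely unrectifiable $F_\sigma$ set. In the scalar case this makes the Dini subdifferential empty there.

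For weak subgradients the answer has a different form. Each additional criterion compensates for one direction of non-differentiability. When $n=m\ge3$, the exceptional sets of single-valued Lipschitz mappings are exactly the uniformly purely unrectifiable $G_{\delta\sigma\delta}$ sets. This is one Borel level above the class in Zahorski's theorem. The reason is that the least norm of a weak subgradient is not controlled by the Lipschitz constant. In the plane an algebraic obstruction excludes some of these sets. For set-valued mappings with $m\ge2$ no smallness survives, even if the values are compact and convex.

Section 2 fixes notation and states the known results that we use. Section 3 gives existence theorems without convexity. Section 4 contains the main characterization, Corollary 4.4. Section 5 treats the plane, and Section 6 treats set-valued mappings. Remark 6.2 lists the cases that remain open.

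## 2 Preliminaries

The spaces $X=\mathbb R^n$ and $Y=\mathbb R^m$ carry the Euclidean norms, and $\mathbf B(X,Y)$ is the space of linear operators. The cone $C\subset Y$ is closed, convex and pointed, with nonempty interior and dual cone $C^*$. Put $C_\pm=\operatorname{int}(C)\cup(-\operatorname{int}(C))$.

Fix a unit vector $c\in\operatorname{int}(C)$ and a functional $\ell\in\operatorname{int}(C^*)$ with $\ell(c)=1$, and let $Y_0=\ker\ell$. There is $\kappa>0$ such that
$$w\in Y_0,\quad w+tc\in C\quad\Longrightarrow\quad t\ge\kappa\|w\|.\tag{2.1}$$

We call $B\in\mathbf B(X,Y)$ *critical* if its range misses $C_\pm$. This holds whenever $y^*\circ B=0$ for some $y^*\in C^*\setminus\{0\}$. The noncritical operators form an open set that contains all surjections.

Let $F:X\rightrightarrows Y$ have nonempty compact values and be Lipschitz for the Hausdorff metric. Its epigraph is $\operatorname{epi}(F)=\{(x,y):y\in F(x)+C\}$. The contingent epiderivative $DF(x,y)$ is the mapping whose graph is the contingent cone to $\operatorname{epi}(F)$ at $(x,y)$. We write $\operatorname{WMin}F(x)$ for the set of $y\in F(x)$ with $(F(x)-y)\cap(-\operatorname{int}(C))=\emptyset$.

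**Definition 2.1** ([14, 15])**.** Let $y\in F(x)$ and $T\in\mathbf B(X,Y)$. Then $T$ is a *Song-weak subgradient* of $F$ at $(x,y)$ if
$$(DF(x,y)(u)-Tu)\cap(-\operatorname{int}(C))=\emptyset,\qquad\forall u\in X.$$
It is a *Yang-weak subgradient* if this holds with $F(x+u)-y$ in place of $DF(x,y)(u)$.

Below, "subgradient" means Song-weak subgradient.

**Definition 2.2.** The *exceptional set* $\mathcal N(F)$ consists of those $x\in X$ for which $F$ has no subgradient at $(x,y)$ for some $y\in\operatorname{WMin}F(x)$. A single-valued mapping $f$ is identified with $x\mapsto\{f(x)\}$.

Huang's subdifferential is nonempty at every $(x,y)$ with $y\in\operatorname{WMin}F(x)$. Indeed, by the Lipschitz property the Clarke tangent cone to $\operatorname{epi}(F)$ contains $(u,tc)$ for each $u$ and all large $t$. By weak efficiency it omits $(0,-c)$. These are the two hypotheses of [6, Theorem 3.7].

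Let $f:X\to Y$ be $L$-Lipschitz, where $L>0$, and put $f_{x,t}(u)=(f(x+tu)-f(x))/t$. These mappings lie in the space $\mathcal L$ of $L$-Lipschitz mappings vanishing at $0$, which is compact and metrizable for locally uniform convergence. The cluster points of $f_{x,t}$ as $t\downarrow0$ are the *blow-ups* of $f$ at $x$. They form a compact connected set $\mathcal B(x)$, invariant under $h\mapsto h(r\,\cdot)/r$ for $r>0$.

Since $Df(x,f(x))(u)=\{h(u):h\in\mathcal B(x)\}+C$, an operator $T$ is a subgradient of $f$ at $x$ if and only if
$$h(u)-Tu\notin-\operatorname{int}(C),\qquad\forall h\in\mathcal B(x),\ u\in X.\tag{2.2}$$
For linear $h$, this says that $h-T$ is critical.

**Lemma 2.3.** *The points of the graph of $F$ with a subgradient of norm at most $N$ form an $F_{\sigma\delta}$ set. Consequently $\mathcal N(F)$ is analytic, and it is $G_{\delta\sigma\delta}$ if $F$ is single-valued.*

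*Proof.* Let $\rho(y)=\operatorname{dist}(y,Y\setminus(-\operatorname{int}(C)))$. By compactness of the unit sphere, $T$ is a subgradient at $z=(x,y)$ if and only if
$$\rho(y'-y-T(x'-x))=o(\|z'-z\|)\quad\text{as }z'=(x',y')\to z\text{ in }\operatorname{epi}(F).\tag{2.3}$$
Let $S_{k,l}$ consist of those $z$ in the graph for which some $T$ with $\|T\|\le N$ makes the left side at most $\|z'-z\|/k$ whenever $z'\in\operatorname{epi}(F)$ and $\|z'-z\|<1/l$. By compactness of the ball of operators, $S_{k,l}$ is closed and the set in question is $\bigcap_k\bigcup_lS_{k,l}$.

The set $\{(x,y):y\in\operatorname{WMin}F(x)\}$ is closed, so $\mathcal N(F)$ is the projection of a Borel set. In the single-valued case, take preimages under $x\mapsto(x,f(x))$. □

For a unit vector $e\in X$ and $0<\alpha\le1$, let $Q_{e,\alpha}=\{u:\langle u,e\rangle=1,\ \|u\|\le1/\alpha\}$. Lebesgue measure on $\mathbb R$ is denoted by $|\cdot|$.

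**Definition 2.4** ([1, 9])**.** A set $E\subset X$ is *uniformly purely unrectifiable* if for all $e,\alpha$ and $\delta>0$ there is an open set $G\supset E$ such that $|\gamma^{-1}(G)|\le\delta$ for every Lipschitz curve $\gamma:\mathbb R\to X$ with $\gamma'\in Q_{e,\alpha}$ a.e.

Up to reparametrization of curves, this is the condition of zero width in [9]. Countably many pairs $(e,\alpha)$ suffice, so every such set lies in a uniformly purely unrectifiable $G_\delta$ set.

**Lemma 2.5** ([9, Lemma 2.6])**.** *Let $H$ be uniformly purely unrectifiable, $a\in X$ and $\sigma>0$. Let $\varphi:X\to[0,1]$ and $\omega:X\to[0,\infty)$ be continuous, with $\omega>0$ on $H$. Then there are an open set $U$ with $H\subset U\subset\{\omega>0\}$ and a $2\|a\|$-Lipschitz function $g:X\to\mathbb R$ such that $|g|\le\omega$, $g\in C^1(U)$ and $\|\nabla g-\varphi a\|\le\sigma$ on $U$.*

**Lemma 2.6** ([4]; see [11, Theorem 1.1])**.** *Let $\Gamma:\mathbb R\to\mathbb R^d$ be $\Lambda$-Lipschitz. For an interval $I$ put $\beta(I)=|I|^{-1}\inf_a\sup_{3I}\|\Gamma-a\|$, the infimum being over affine mappings $a$. Then $\sum_I\beta(I)^2|I|\le K_d\Lambda^2$, where $I$ runs over the dyadic subintervals of $[0,1)$.*

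**Lemma 2.7** ([2, Theorem 1.1], [10, Theorem 1.4(II)])**.** *Let $\mu$ be a Radon measure on $X$. Its decomposability bundle $V(\mu,\cdot)$, a Borel field of subspaces of $X$, has the following properties.*

(a) *For every Lipschitz function and $\mu$-a.e. $x$, the restriction of the function to $x+V(\mu,x)$ is differentiable at $x$.*

(b) *For every open ball $\Omega$ and $\varepsilon>0$ there is a Lipschitz function which, at all $x\in\Omega$ outside a set of measure less than $\varepsilon$, has a blow-up equal to $-\operatorname{dist}(\cdot,V(\mu,x))$ on the unit ball.*

## 3 Existence of Weak Subgradients without Convexity

We first show that a subgradient exists even if differentiability fails in $m-1$ directions.

**Theorem 3.1.** *Let $f:X\to Y$ be $L$-Lipschitz, and let $V\subset X$ be a subspace of codimension less than $m$. If the restriction of $f$ to $x+V$ is differentiable at $x$, then $f$ has a subgradient at $x$ of norm at most $K_CL$, where $K_C$ depends only on $C$. If $n<m$, then $f$ has a Yang-weak subgradient at every point.*

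*Proof.* By (2.1) there is $\theta>0$ with $\operatorname{dist}(w,C)\ge\theta\|w\|$ for $w\in Y_0$. Let $J:V^\perp\to Y_0$ be $2L/\theta$ times a linear isometric embedding. Then
$$w\in V^\perp,\quad\|z\|\le L\|w\|\quad\Longrightarrow\quad z-Jw\notin-\operatorname{int}(C).\tag{3.1}$$
Otherwise $2L\|w\|\le\operatorname{dist}(Jw,C)\le\|z\|\le L\|w\|$. This gives $w=0$ and $z=0$, whereas $0\notin\operatorname{int}(C)$.

Let $A$ be the derivative along $V$, and put $T(v+w)=Av+Jw$ for $v\in V$ and $w\in V^\perp$. Every $h\in\mathcal B(x)$ agrees with $A$ on $V$. So (3.1) with $z=h(v+w)-h(v)$ gives (2.2). If $n<m$, take $V=\{0\}$ and $z=f(x+w)-f(x)$. □

The codimension in Theorem 3.1 is sharp for every measure.

**Theorem 3.2.** *For a Radon measure $\mu$ on $X$, the following are equivalent:*

(i) *$\mu(\mathcal N(f))=0$ for every Lipschitz $f:X\to Y$;*

(ii) *$\dim V(\mu,x)\ge n-m+1$ for $\mu$-a.e. $x$.*

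*Proof.* Lemma 2.7(a) and Theorem 3.1 show that (ii) implies (i).

Suppose that (ii) fails. By Lemma 2.7(b), some Lipschitz function $g$ has the blow-up described there at all points of a set of positive measure on which $\dim V(\mu,x)\le n-m$. Let $x$ be such a point, let $f=gc$, and let $T\in\mathbf B(X,Y)$.

The subspace $T^{-1}(\mathbb Rc)$ has dimension at least $n-m+1$, so it contains some $u\notin V(\mu,x)$ with $\|u\|<1$. Replacing $u$ by $-u$ if necessary, we have $Tu=\lambda c$ with $\lambda\ge0$. Then $-\operatorname{dist}(u,V(\mu,x))c-Tu\in-\operatorname{int}(C)$. Thus (2.2) fails for every $T$, and $x\in\mathcal N(f)$. □

The next lemma belongs to the theory announced in [1]; see also the discussion of [9, Theorem 1.3]. We include a proof.

**Lemma 3.3.** *Let $f:X\to Y$ be $L$-Lipschitz. The set $D$ of points at which $f$ has no two-sided derivative in any nonzero direction is uniformly purely unrectifiable.*

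*Proof.* Fix $Q=Q_{e,\alpha}$ and put $\Delta_s(x,u)=(f(x+su)-f(x))/s$. The oscillation of $\Delta_s(x,u)$ as $s\to0$ is continuous in $u$. Hence $D$ is covered by the sets $D_\varepsilon$, for rational $\varepsilon>0$, on which this oscillation exceeds $\varepsilon$ for all $u\in Q$. It suffices to verify Definition 2.4, for this $Q$, for each bounded part of $D_\varepsilon$.

Say that $x$ *oscillates on* $[p,q)$ if
$$\operatorname{diam}\{\Delta_s(x,u):2^{-q}<|s|\le2^{-p}\}>\varepsilon,\qquad\forall u\in Q.$$
Let $G_k$ be the set of points that oscillate on $k$ disjoint intervals of nonnegative integers. By compactness of $Q$, the set $G_k$ is open and contains $D_\varepsilon$.

Let $\gamma'\in Q$ a.e., normalized so that $\langle\gamma(t),e\rangle=t$. It is enough to show that
$$|\gamma^{-1}(G_k)\cap[0,1)|\le K/k\tag{3.2}$$
with $K$ independent of $\gamma$ and $k$, since the argument applies to every unit interval.

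The curve $\Gamma=(\gamma,f\circ\gamma)$ is Lipschitz with constant $\Lambda=(1+L)/\alpha$. Put $\eta=\varepsilon/(2L+1)$ and $d_s=(\Gamma(t+s)-\Gamma(t))/s$. If $\gamma(t)$ oscillates on $[p,q)$, then
$$\operatorname{diam}\{d_s:2^{-q}<|s|\le2^{-p}\}>\eta.\tag{3.3}$$
Indeed, suppose not, and let $u\in Q$ be the $X$-component of one of these $d_s$. Each $\Delta_s(\gamma(t),u)$ is then within $L\eta$ of the $Y$-component of $d_s$. So these vectors form a set of diameter at most $(2L+1)\eta=\varepsilon$, a contradiction.

Let $I_j(t)$ be the dyadic interval of length $2^{-j}$ containing $t$, and let $M_j(t)$ be the mean of $\Gamma'$ over it. For $2^{-j-1}<|s|\le2^{-j}$ we have $\|d_s-M_j(t)\|\le6\beta(I_j(t))$. Put $\tau_0=0$, and let $\tau_{i+1}$ be the first $j>\tau_i$ with $\|M_j-M_{\tau_i}\|>\eta/4$. Call $j$ *bad for* $t$ if $\beta(I_j(t))>\eta/24$ or if $j=\tau_i(t)$ for some $i\ge1$.

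If $[p,q)$ contains no bad index, the diameter in (3.3) is at most $\eta$. So each $t\in\gamma^{-1}(G_k)$ has at least $k$ bad indices. By Lemma 2.6 and the orthogonality of martingale increments, the integral over $[0,1)$ of the number of bad indices is at most $(576K_{n+m}+16)\Lambda^2/\eta^2$. This proves (3.2). □

**Corollary 3.4.** *If $n=m$ and $f:X\to Y$ is Lipschitz, then $\mathcal N(f)$ is a uniformly purely unrectifiable $G_{\delta\sigma\delta}$ set.*

*Proof.* Theorem 3.1 gives $\mathcal N(f)\subset D$. Apply Lemmas 2.3 and 3.3. □

## 4 Characterization of Exceptional Sets

We now prove the converse of Corollary 3.4 for $n\ge3$. The first lemma prescribes blow-ups on a set $H$ by summing corrections on nested open sets, as in [9]. The additional point is that each correction takes values in a line that misses $C_\pm$. The singularities created outside $H$ then do not destroy subgradients.

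**Lemma 4.1.** *Let $m\ge2$ and let $H$ be a uniformly purely unrectifiable $G_\delta$ set. Let $(A_i)$ be a bounded sequence in $\mathbf B(X,Y)$, and let $\varphi_i:X\to[0,1]$ be continuous. Denote by $P(x)$ the set of all cluster points of all sequences $(\lambda_iA_i)$ with $0\le\lambda_i\le\varphi_i(x)$. Then there is a Lipschitz $f:X\to Y$ with*
$$\mathcal N(f)=\{x\in H:\text{ there is no }T\text{ such that }A-T\text{ is critical for all }A\in P(x)\}.$$

*Proof.* Since $m\ge2$, the space $Y$ has a basis of unit vectors outside $C_\pm$. Split $A_i/i$ into its $m$ components along this basis, and multiply each by $\varphi_i$. In the $i$th block of steps, add these $m$ terms one at a time, do this $i$ times, and then subtract them in the same way. Starting from $\Phi_0=0$, we obtain
$$\Phi_k(x)=\Phi_{k-1}(x)+\psi_k(x)\langle a_k,\cdot\rangle b_k,$$
where $\psi_k:X\to[0,1]$ is continuous, $a_k\to0$, and $b_k$ is a basis vector. The $\Phi_k$ are bounded by a constant $M$, and the set of cluster points of $(\Phi_k(x))$ is $P(x)$.

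Write $H=\bigcap_kO_k$ with $O_k$ open. Put $U_0=X$, $f_0=0$ and $r_0=1$. At step $k$, apply Lemma 2.5 to $\psi_k$ and $a_k$, with $\sigma=2^{-k}$ and $\omega=2^{-k}r_{k-1}^2$. This gives a function $g_k$ and an open set $U_k$, which we shrink so that $H\subset U_k\subset U_{k-1}\cap O_k$. The mapping $f_k=f_{k-1}+g_kb_k$ is $C^1$ on $U_k$.

Let $r_k(x)$ be the supremum of those $r\in[0,r_{k-1}(x)/2]$ for which the open ball $B(x,r)$ lies in $U_k$ and $f_k'$ has oscillation at most $2^{-k}$ on it. Then $r_k$ is $1$-Lipschitz and $\{r_k>0\}=U_k$, so the construction continues. The $f_k$ converge uniformly to a mapping $f$, and
$$\|f-f_k\|\le2^{-k}r_k^2,\qquad\|f_l-f_k\|\le2^{-k}r_k^2\quad(l\ge k).\tag{4.1}$$

On $U_k$, the difference $f_k'-\Phi_k$ is a partial sum of a series whose $i$th term has norm at most $2^{-i}$. Hence $\|f_k'\|\le M+1$ there, and for $x\in H$ the operators $f_k'(x)-\Phi_k(x)$ converge to some $R(x)$.

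Let $x\in U_{i-1}\setminus U_i$. By (4.1), the mappings $f-f_i$ and $f_k-f_i$ for $k\ge i$ have derivative zero at $x$. Therefore $\|f_k'(x)\|\le M+1+2\|a_i\|$ whenever $k\ge i$ and this derivative exists. So the $f_k$ are uniformly Lipschitz, and $f$ is Lipschitz. Moreover, $h(u)-f_{i-1}'(x)u\in\mathbb Rb_i$ for every $h\in\mathcal B(x)$. By (2.2), $f'_{i-1}(x)$ is a subgradient at $x$. Thus $\mathcal N(f)\subset H$.

Now let $x\in H$, $r_{k+1}(x)\le t<r_k(x)$ and $\|u\|\le t$. Writing $f=f_k+g_{k+1}b_{k+1}+(f-f_{k+1})$ and using $r_{k+1}(x+u)\le\min\{1,2t\}$, we get
$$\|f(x+u)-f(x)-f_k'(x)u\|\le(3\cdot2^{-k}+2\|a_{k+1}\|)\,t.$$
So on the unit ball the blow-ups at $x$ are exactly the cluster points of $(f_k'(x))$. By dilation invariance they are linear on $X$, and $\mathcal B(x)=R(x)+P(x)$. The assertion follows from (2.2), since adding $R(x)$ only translates the set of subgradients. □

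The next lemma is the source of the extra Borel level. It excludes any given subgradient by an operator with range almost in $Y_0$, while retaining all large multiples of one fixed operator. It is essential that the threshold $\|T\|+1$ does not depend on $\varepsilon$.

**Lemma 4.2.** *Let $3\le m\le n$, let $v_1,v_2\in Y_0$ be orthonormal, and put $Ju=u_1v_1$. For every $T\in\mathbf B(X,Y)$ and $\varepsilon>0$ there is $A\in\mathbf B(X,Y)$ such that*

(i) *$\|A\|\le3$ and $\|\ell\circ A\|\le\varepsilon$;*

(ii) *$A-T$ is not critical;*

(iii) *$A-tJ$ is critical for all $t\ge\|T\|+1$.*

*Proof.* In each case below, (i) holds when $\delta>0$ is small.

*Case 1: the range of $T$ is not contained in $\mathbb Rv_1$.* The functionals in $C^*$ that vanish at $v_1$ form a neighborhood of $\ell$ in the annihilator of $v_1$. So one of them, say $y^*$, has $y^*\circ T\ne0$. Since $m\le n$, there is a surjection $B$ with $y^*\circ B=-y^*\circ T$. Put $A=\delta(B+T)$. Then $y^*\circ(A-tJ)=0$ for all $t$. Some $m\times m$ minor of $A-T$ is a polynomial in $\delta$ that is nonzero at $\delta=1$. Hence $A-T$ is surjective for small $\delta>0$.

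*Case 2: $Tu=\langle a,u\rangle v_1$, where $a$ is not a multiple of $e_1$.* Put $Au=\delta u_1c$. Choosing $u$ with $u_1=1$ and $\langle a,u\rangle=0$ gives $(A-T)u=\delta c$. The range of $A-tJ$ is spanned by $\delta c-tv_1$. By (2.1), this vector lies outside $C_\pm$ when $t\ge1$ and $\delta<\kappa$.

*Case 3: $T=\tau J$ with $\tau\in\mathbb R$.* Put
$$Au=u_1(v_2+\delta c)+u_2\,\frac{v_2-\tau v_1}{\sqrt{1+\tau^2}}.$$
Then $(A-T)(e_1-\sqrt{1+\tau^2}\,e_2)=\delta c$, which gives (ii). Choose $z^*\in Y^*$ with $z^*(v_1)=1$, $z^*(v_2)=\tau$ and $z^*(c)=0$. For $t\ge|\tau|+1$, the nonzero functional
$$y^*=\ell+\frac{\delta}{t-\tau}\,z^*$$
annihilates both $v_2+\delta c-tv_1$ and $v_2-\tau v_1$. Hence $y^*\circ(A-tJ)=0$. If $\delta$ is small, then $y^*\in C^*$ for all these $t$. □

**Theorem 4.3.** *Let $E\subset X$ be uniformly purely unrectifiable. Suppose that one of the following conditions holds:*

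(i) *$3\le m\le n$ and $E$ is $G_{\delta\sigma\delta}$;*

(ii) *$2\le m\le n$ and $E$ is $G_{\delta\sigma}$.*

*Then $E=\mathcal N(f)$ for some Lipschitz $f:X\to Y$.*

*Proof.* Choose a uniformly purely unrectifiable $G_\delta$ set $H\supset E$.

Every $G_\delta$ set $G$ has a *detecting sequence* of continuous functions $X\to[0,1]$: at each point of $G$ infinitely many terms equal $1$, and at each other point only finitely many are nonzero. To see this, write $G=\bigcap_iO_i$ with $O_i$ open and decreasing. For each $i$, take a family of functions compactly supported in $O_i$, locally finite in $O_i$, whose level sets $\{\varphi=1\}$ cover $O_i$. Enumerate all these families, adding zero functions if necessary.

(i) Write $E=\bigcap_NE_N$, where the sets $E_N=\bigcup_jH_{N,j}$ decrease and each $H_{N,j}$ is $G_\delta$. By Lemma 4.2 and compactness of $\{\|T\|\le N\}$, there are finite sets $\mathcal F_{N,j}$ of operators of norm at most $3$ with the following properties:

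(a) for each $T$ with $\|T\|\le N$, some $A\in\mathcal F_{N,j}$ makes $A-T$ noncritical;

(b) for each $A\in\mathcal F_{N,j}$, we have $\|\ell\circ A\|\le2^{-N-j}$, and $A-tJ$ is critical for all $t\ge N+1$.

Pair each member of $\mathcal F_{N,j}$ with each term of a detecting sequence for $H_{N,j}$, and label these pairs by $(N,j)$. Enumerate all labeled pairs as $(A_i,\varphi_i)$, and let $f$ be given by Lemma 4.1.

Let $x\in E$. For each $N$ there is $j$ with $x\in H_{N,j}$, and then $\mathcal F_{N,j}\subset P(x)$. By (a), $x\in\mathcal N(f)$.

Let $x\in H\setminus E$, and choose $N_0$ with $x\notin E_{N_0}$. We claim that $A-N_0J$ is critical for every $A\in P(x)$. This is clear if $\ell\circ A=0$, since $\ell\circ J=0$.

Otherwise, write $A$ as the limit of a subsequence of $(\lambda_iA_i)$ with $0<\lambda_i\le\varphi_i(x)$. By (b), the labels along this subsequence are bounded, so one label $(N,j)$ occurs infinitely often. Then $x\in H_{N,j}$, and so $N<N_0$. Also $A=\lambda A'$ with $A'\in\mathcal F_{N,j}$ and $0<\lambda\le1$. By (b),
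$$A-N_0J=\lambda\big(A'-(N_0/\lambda)J\big)$$
is critical. Hence $x\notin\mathcal N(f)$.

(ii) Write $E=\bigcup_jH_j$ with $H_j$ of type $G_\delta$, and fix a surjection $B$. Pair $2^{-j}B$ with the terms of a detecting sequence for $H_j$, and apply Lemma 4.1. If $x\notin E$, then $P(x)=\{0\}$. If $x\in E$, then $P(x)$ contains $\lambda B$ for all small $\lambda>0$. For any $T$, the operator $\lambda B-T$ is surjective for all but finitely many $\lambda$. Hence $\mathcal N(f)=E$. □

Combining Corollary 3.4 with Theorem 4.3 gives the main result.

**Corollary 4.4.** *Let $n=m\ge3$. A set $E\subset\mathbb R^n$ equals $\mathcal N(f)$ for some Lipschitz $f:\mathbb R^n\to\mathbb R^n$ if and only if it is a uniformly purely unrectifiable $G_{\delta\sigma\delta}$ set.*

## 5 The Planar Case

Corollary 4.4 fails for $n=m=1$. Subgradients are then bounded by the Lipschitz constant, so $\mathcal N(f)$ is $G_{\delta\sigma}$ by Lemma 2.3, while the Cantor set has $G_{\delta\sigma\delta}$ subsets that are not $G_{\delta\sigma}$. We show that it also fails in the plane.

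In this section $n=m=2$ and $f$ is $L$-Lipschitz. Let $\mathcal A(x)$ be the set of linear members of $\mathcal B(x)$. Call $x$ *regular* if $h(z+\cdot)-h(z)\in\mathcal B(x)$ for all $h\in\mathcal B(x)$ and $z\in X$.

At a regular point, every derivative $h'(z)$ of a blow-up belongs to $\mathcal A(x)$; in particular $\mathcal A(x)\neq\emptyset$. Applying (2.2) to $h(u+\cdot)-h(u)$ at $-u$, we also see that $T$ is a subgradient if and only if
$$h(u)-Tu\notin C_\pm,\qquad\forall h\in\mathcal B(x),\ u\in X.\tag{5.1}$$

The following argument goes back to Preiss's treatment of tangent measures [12].

**Lemma 5.1.** *If $\mu$ is a doubling measure on $\mathbb R^2$, then $\mu$-almost every point is regular.*

*Proof.* For $O$ in a countable base of $\mathcal L$ and $k\ge1$, let $S_{O,k}$ be the closed set of $x$ such that $f_{x,t}\notin O$ for all $0<t<1/k$. Almost every $x$ is a density point of each $S_{O,k}$ that contains it. Fix such an $x$.

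Suppose that $f_{x,t_i}\to h$ with $t_i\downarrow0$, and that $h_z=h(z+\cdot)-h(z)\notin\mathcal B(x)$. Then $h_z\in O$ and $x\in S_{O,k}$ for some $O$ and $k$. Density and doubling give points $x_i\in S_{O,k}$ with $x_i=x+t_iz+o(t_i)$. But then $f_{x_i,t_i}\to h_z\in O$, a contradiction. □

**Lemma 5.2.** *There is a finite semialgebraic function $R$, defined on the affinely independent tuples $\mathbf A=(A_0,\dots,A_d)$ of operators of norm at most $L$, with the following property. If $x\notin\mathcal N(f)$ is regular and $\mathbf A$ is a maximal affinely independent tuple in $\mathcal A(x)$, then $f$ has a subgradient at $x$ of norm at most $R(\mathbf A)$.*

*Proof.* Put $W=\operatorname{span}\{A_i-A_0\}$ and
$$Z=\{S:\det(S-A_i)=0,\ i=0,\dots,d\}.$$
The determinant is a nondegenerate quadratic form on $2\times2$ matrices. Let $W^\perp$ be the orthogonal complement of $W$ for this form. Subtracting the equations shows that $Z$ is the zero set of $\det(\cdot-A_0)$ on an affine space parallel to $W^\perp$, of dimension $4-d$.

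Let $T$ be a subgradient at $x$. For $A\in\mathcal A(x)$, the operator $A-T$ is critical and hence singular. So $T\in Z$. For $S\in Z$, the function $A\mapsto\det(S-A)-\det(T-A)$ is affine and vanishes at every $A_i$. Therefore
$$\det(S-A)=0,\qquad\forall S\in Z,\ A\in\mathcal A(x).\tag{5.2}$$

*Case 1: all members of $W$ are singular.* Then either they have a common nonzero kernel vector $u$, or $W$ consists of all operators with range in a line $\mathbb Rv$. In the first situation, $h(su)=sA_0u$ for all blow-ups $h$. So $f$ is differentiable along $u$, and Theorem 3.1 gives the bound $K_CL$.

In the second situation, $\det(T-\cdot)$ is affine on $A_0+W$ and so vanishes there. This forces $T-A_0\in W$. One of the critical operators $A_0-T$, $A_1-T$ then has range $\mathbb Rv$, so $v\notin C_\pm$. Every $h-A_0$ takes values in $\mathbb Rv$. Hence $A_0$ is a subgradient, of norm at most $L$.

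Assume from now on that $W$ contains an invertible matrix $B$. Then $d\ne1$. Otherwise the derivative of each $B^{-1}(h-A_0)$ would be a scalar multiple of the identity a.e., and hence constant. The connected set $\mathcal B(x)=\mathcal A(x)$ would then be a nondegenerate segment parallel to $B$, on which $\det(\cdot-T)$ cannot vanish identically.

Also, $Z$ is not a plane, for then $\det$ would vanish on the two-dimensional space $W^\perp$, giving $W=W^\perp$. So $Z$ is bounded, or consists of one or two lines, or is a hyperbola or a parabola.

*Case 2: $Z$ is bounded.* Use the bound $\max_{S\in Z}\|S\|$.

*Case 3: $Z$ consists of one or two lines.* Let $T+\mathbb RJ\subset Z$ with $\|J\|=1$. Then $\det J=0$. Choose orthonormal coordinates in which $Ju=u_1v$, where $v$ is the second basis vector of $Y$. By (5.2), each $B=A-T$ with $A\in\mathcal A(x)$ satisfies
$$B_{12}=0,\qquad B_{11}B_{22}=0.$$
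Since $W$ contains an invertible matrix, neither $B_{11}$ nor $B_{22}$ vanishes for all $A$. So each vanishes for some $A$, and $|T_{11}|,|T_{12}|,|T_{22}|\le L$. Thus $T=S+tJ$ with $\|S\|\le2L$. An operator $B$ with $B_{22}\ne0$ is critical and has range $\mathbb Rv$, so $v\notin C_\pm$.

Let $h\in\mathcal B(x)$ and $g=h-S$. The mapping $g$ is $3L$-Lipschitz, its first component has the form $\phi(u_1)$, and $\phi'(u_1)\partial_2g_2(u)=0$ a.e. If $\phi(u_1)\ne0$, Fubini's theorem gives $s$ between $0$ and $u_1$ such that $g(s,\cdot)$ is constant. Hence $\|g(u)\|\le3L|u_1|$ in that case.

So for each $u$, the vector $h(u)-(S+t'J)u$ either lies in $\mathbb Rv$ for all $t'$, or equals $u_1(z-t'v)$ with $u_1\neq0$ and $\|z\|\le3L$. The cone $C$ is a planar sector. Hence there is $t_0$, depending only on $L$, $C$ and $\mathbb Rv$, such that for $\|z\|\le3L$ and $|t'|\ge t_0$ the truth of $z-t'v\in C_\pm$ depends only on $z$ and the sign of $t'$. By (5.1), truncating $t$ to $[-t_0,t_0]$ gives a subgradient of norm at most $2L+t_0$. Take the largest such bound over the lines of $Z$.

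*Case 4: $Z$ is a hyperbola or a parabola.* Let
$$\mathcal A^*=\{A:\|A\|\le L,\ \det(S-A)=0\ \ \forall S\in Z\}\supset\mathcal A(x).$$
No two members $A,A'$ of $\mathcal A^*$ differ by a matrix of rank one. Otherwise each $S-A$ with $S\in Z$ would vanish on the kernel of $A-A'$ or have its range in that of $A-A'$. So $Z$ would lie in two planes on which every $\det(\cdot-A_i)$ is affine, and $Z$ would be a union of two affine spaces.

Along an end of $Z$, the operators $S/\|S\|$ tend to an operator $J$ of rank one. Choose coordinates and $v$ as in Case 3. Dividing $\det(S-A)-\det(S-A')=0$ by $\|S\|$ and passing to the limit shows that $A_{12}$ has a constant value $a$ on $\mathcal A^*$.

It follows that, for a blow-up $h$, the first row of $h'$ depends only on $u_1$. A member of $\mathcal A^*$ is determined by any one row or column, so $h'$ depends only on $u_1$. Hence $\partial_2h$ is constant, and then $h'$ is constant. Thus $\mathcal B(x)=\mathcal A(x)$.

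For $S\in Z$ we have $S_{12}\ne a$, since otherwise $S+\mathbb RJ\subset Z$. So for $A\in\mathcal A^*$ the range of $S-A$ is a line different from $\mathbb Rv$. Along the chosen end this line tends to $\mathbb Rv$, uniformly in $A$.

Treating each end in this way, we find $r$ with two properties. First, every branch of $Z$ meets the ball $\{\|S\|\le r\}$. Second, for $S\in Z$ with $\|S\|\ge r$ and $A\in\mathcal A^*$, the range of $S-A$ is neither of the two boundary lines of $C_\pm$.

If $\|T\|>r$, move $T$ along $Z$ until its norm first equals $r$. The ranges of the operators $T-A$ move continuously and never meet a boundary line. So those with $A\in\mathcal A(x)$ stay outside $C_\pm$, and we obtain a subgradient of norm $r$.

The division into cases and the requirements on $t_0$ and $r$ are first-order conditions on $\mathbf A$ over the real field. Let $R(\mathbf A)$ be one plus the infimum of the resulting bounds, and let it be $0$ in the cases shown to be impossible. By the Tarski–Seidenberg theorem, $R$ is semialgebraic. □

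**Theorem 5.3.** *Let $n=m=2$.*

(i) *For every Lipschitz $f$ there is an $F_{\sigma\delta\sigma}$ set $E'$ such that $\mathcal N(f)\triangle E'$ is null for every doubling measure on $\mathbb R^2$.*

(ii) *There is a uniformly purely unrectifiable $G_{\delta\sigma\delta}$ set that is not $\mathcal N(f)$ for any Lipschitz $f:\mathbb R^2\to\mathbb R^2$.*

*Proof.* (i) Let $\mathcal K$ be a compact set of $(d+1)$-tuples of operators of norm at most $L$. Then $\mathcal A(x)^{d+1}$ meets $\mathcal K$ if and only if for every $k$ there are $\mathbf A\in\mathcal K$ and $t_0,\dots,t_d\in(0,1/k)$ such that each $f_{x,t_i}$ is at distance less than $1/k$ from $A_i$ in $\mathcal L$. This is a $G_\delta$ condition on $x$. Semialgebraic sets are $\sigma$-compact, so for semialgebraic $\mathcal K$ the condition is $G_{\delta\sigma}$.

Let $X_N$ be the set of $x$ such that $\mathcal A(x)$ contains a maximal affinely independent tuple $\mathbf A$ with $R(\mathbf A)\le N$. Maximality means that no longer independent tuple exists. So $X_N$ is a finite union of differences of $G_{\delta\sigma}$ sets.

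Let $S_N$ be the $F_{\sigma\delta}$ set of points with a subgradient of norm at most $N$. Then $E'=\bigcup_N(X_N\setminus S_N)$ is $F_{\sigma\delta\sigma}$. By Lemma 5.2, $E'$ and $\mathcal N(f)$ contain the same regular points. Lemma 5.1 completes the proof of (i).

(ii) For $p\in P=[1/5,1/4]$, let $\lambda_p$ be the $1$-periodic measure on $\mathbb R$ under which the ternary digits in $[0,1)$ are independent with probabilities $p,1-2p,p$. Adjacent triadic intervals of equal length have measures within a factor $3$ of each other. So $\lambda_p$ and $\lambda_p\times\lambda_p$ are doubling. Let $\mu_p$ be the restriction of $\lambda_p\times\lambda_p$ to the unit square.

Let $z_k(s)$ be the proportion of zeros among the first $k$ digits of $s$. Let $M$ be the set of irrational $s\in(0,1)$ for which some $p\in P$ satisfies
$$|z_k(s)-p|\le k^{-1/3},\qquad\forall k\ge k_0.$$
By Hoeffding's inequality, we can fix $k_0$ so that $\lambda_p(M)>0$ for all $p\in P$. The set $M$ is relatively closed in the irrationals of $(0,1)$, and $\pi=\lim z_k$ is continuous on $M$. By the law of large numbers, $M$ is Lebesgue null, and $\pi=p$ holds $\lambda_p$-a.e. on $M$.

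Choose $S\subset P$ of type $G_{\delta\sigma\delta}$ but not $F_{\sigma\delta\sigma}$ [7, Theorem 22.4]. Then $E=\pi^{-1}(S)\times M$ is $G_{\delta\sigma\delta}$. By [16], some Lipschitz $\phi:\mathbb R\to\mathbb R$ is differentiable at no point of $M$. Lemma 3.3, applied to $(\phi(x_1),\phi(x_2))$, shows that $E$ is uniformly purely unrectifiable.

If $E=\mathcal N(f)$, then (i) gives
$$S=\{p\in P:\mu_p(E')>0\}.\tag{5.3}$$
However, if $B$ is of additive Borel class $\mathbf\Sigma^0_k$, then so is $\{p:\mu_p(B)>r\}$ for every $r$. For open $B$, this holds because the measure of a triadic square is a polynomial in $p$. For the induction step, write $B$ as an increasing union of $\mathbf\Pi^0_{k-1}$ sets $B_i$. Then $\mu_p(B)>r$ if and only if $\mu_p(\mathbb R^2\setminus B_i)\le1-r'$ for some $i$ and some rational $r'>r$. With $k=4$, (5.3) shows that $S$ is $F_{\sigma\delta\sigma}$, a contradiction. □

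## 6 Set-Valued Mappings

For set-valued mappings with at least two criteria, the only restriction is the one in Lemma 2.3.

**Theorem 6.1.** *Let $n\ge1$ and $m\ge2$. A set $E\subset X$ equals $\mathcal N(F)$ for some Lipschitz $F:X\rightrightarrows Y$ with nonempty compact convex values if and only if $E$ is analytic.*

*Proof.* Necessity follows from Lemma 2.3, and $F\equiv\{0\}$ gives the empty set. So let $E=\pi(M)$, where $M$ is a nonempty complete separable metric space and $\pi$ is continuous. Fix $10$-separated sets $\Lambda_1,\dots,\Lambda_q\subset X$ such that the closed unit balls centered in their union cover $X$.

We first build a countable tree. Each node $s$ carries a closed set $M_s\subset M$, a closed interval $I_s$ and a radius $r_s$. The root carries $M$, $[0,1]$ and $1$.

Given a node $s$ of level $k-1$, cover $M_s$ by countably many closed subsets $M^i$ of diameter at most $2^{-k}$. Choose pairwise disjoint nondegenerate closed intervals $I^{i,l}$, $1\le l\le q$, in the middle third of $I_s$. Choose
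$$0<r_i\le\min\{r_s/10,\ |I^{i,1}|^2,\dots,|I^{i,q}|^2\}.$$
The child $(i,l)$ carries $I^{i,l}$, $r_i$ and the set $\{\xi\in M^i:\operatorname{dist}(\pi(\xi),r_i\Lambda_l)\le r_i\}$. Discard the child if this set is empty. The sets carried by the children cover $M_s$.

For a non-root node $s$ with last index $(i,l)$, let $P_s$ consist of those $p\in r_s\Lambda_l$ for which the closed ball of radius $r_s$ about $p$ meets $\pi(M_s)$.

Fix a smooth $\psi:X\to[0,1]$, supported in $\{2\le\|x\|\le3\}$ and equal to $1$ where $\|x\|=5/2$. Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $[0,1]$ and equal to $1$ on $[1/4,3/4]$, and let $\chi_s$ be its affine copy on $I_s$. For non-root nodes, put
$$g_s(x)=r_s\sum_{p\in P_s}\psi\Big(\frac{x-p}{r_s}\Big),\qquad g(x,\tau)=\sum_s\chi_s(\tau)g_s(x).$$

On the support of $g_s$ we have
$$r_s\le\operatorname{dist}(x,\pi(M_s))\le4r_s.\tag{6.1}$$
So the functions $g_s$ along a branch have disjoint supports. Incomparable nodes have disjoint intervals. Hence all terms of $g$ have disjoint supports. Since $r_s\le|I_s|^2$, their gradients and second $\tau$-derivatives are bounded by one constant $K$. Passing to the limit from finite sums, we see that $g$ is bounded and $K$-Lipschitz, and that $K\tau^2-g(x,\tau)$ is convex in $\tau$.

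The function $g$ has two further properties.

(a) *If $x\notin E$, then $g(\cdot,\tau)$ is differentiable at $x$ for every $\tau$.* The nodes with $\tau\in I_s$ form a chain. If the chain is finite, then $g(\cdot,\tau)$ is smooth. If it is infinite, its sets $M_s$ shrink to a point $\xi$. By (6.1), the supports of the corresponding $g_s$ shrink to $\pi(\xi)$. So $g(\cdot,\tau)$ is smooth away from $\pi(\xi)\in E$.

(b) *If $x\in E$, then there is $\tau\in[0,1]$ with $g(x,\tau)=0$ and*
$$\limsup_{t\downarrow0}\frac{g(x+tu,\tau+tb)}t\ge\frac14\qquad\text{whenever }\|u\|=1,\ b\in\mathbb R.$$
Write $x=\pi(\xi)$. Take a branch whose sets contain $\xi$, and let $\tau$ be the common point of its intervals. By (6.1), $g(x,\tau)=0$.

For a non-root node $s$ on the branch, choose $p\in P_s$ with $\|x-p\|\le r_s$, and then $t\in(0,4r_s)$ with $\|x+tu-p\|=5r_s/2$. The point $\tau$ lies in the middle third of $I_s$, and $t\le4|I_s|^2$. So $\chi_s(\tau+tb)=1$ for deep nodes $s$. Thus $g(x+tu,\tau+tb)\ge r_s\ge t/4$, which proves (b).

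Now fix a unit vector $v_0\in Y_0$. For $w\in Y_0$ with $\|w\|\le2$, put
$$G(x,w)=\varepsilon\big(K\langle w,v_0\rangle^2-g(x,\langle w,v_0\rangle)\big),$$
where $\varepsilon>0$ is so small that $G<1$ and $G$ is $\kappa$-Lipschitz. Define
$$F(x)=\{w+tc:\ w\in Y_0,\ \|w\|\le2,\ G(x,w)\le t\le1\}.$$
This mapping is Lipschitz and has compact convex values. By (2.1), no vector $w+tc$ with $t\ge-\kappa\|w\|$ lies in $-\operatorname{int}(C)$. So $\operatorname{WMin}F(x)$ consists of the points $y=w+G(x,w)c$.

Let $x\notin E$ and let $y=w+G(x,w)c$. By (a), the gradient $a=\nabla_xG(x,w)$ exists. If $w'+t'c\in F(x+u)$, then
$$t'-G(x,w)-\langle a,u\rangle\ge-\kappa\|w'-w\|-o(\|u\|).$$
Hence $Tu=\langle a,u\rangle c$ satisfies (2.3), and $x\notin\mathcal N(F)$.

Let $x\in E$. Take $\tau$ from (b), and put $w=\tau v_0$ and $y=w+G(x,w)c$. Given $T$ and a unit vector $u$, write $Tu=v+\lambda c$ with $v\in Y_0$, and put $b=\langle v,v_0\rangle$. Replacing $u$ by $-u$ if necessary, we may assume that $\lambda\ge2\varepsilon K\tau b$.

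For small $t>0$, the point $w+tv+G(x+tu,w+tv)c$ belongs to $F(x+tu)$. So (b) gives $v+\lambda'c\in DF(x,y)(u)$ for some
$$\lambda'\le2\varepsilon K\tau b-\varepsilon/4<\lambda.$$
Then $v+\lambda'c-Tu\in-\operatorname{int}(C)$. No $T$ is a subgradient at $(x,y)$, and $x\in\mathcal N(F)$. □

**Remark 6.2.** We close by comparing these results with earlier ones and stating their limits.

(i) Take $E=X$ in Theorem 6.1. Then at every $x$ some weakly efficient value has no Song-weak subgradient, and hence no Yang-weak subgradient by [6, Proposition 3.2]. Huang's subdifferential is nonempty at all these values. For single-valued Lipschitz mappings, in contrast, Theorem 3.1 shows that the difficulty raised in [6] does not occur when $n<m$.

(ii) The function in [9, Theorem 1.13] is prescribed to be bad on a given uniformly purely unrectifiable set, with no conclusion outside that set. The exact realization in [9, Corollary 1.11] concerns derivatives and $F_\sigma$ sets. Corollary 4.4 controls every point, and its condition is both necessary and sufficient. According to [9, Remark 1.7], an unpublished theorem of Máthé shows that Borel purely unrectifiable sets are uniformly purely unrectifiable. We have not used this.

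(iii) For single-valued mappings, we have not obtained an exact description when $n=m=2$ or when $m<n$. In the plane, the exceptional sets include all uniformly purely unrectifiable $G_{\delta\sigma}$ sets and form a proper subclass of the uniformly purely unrectifiable $G_{\delta\sigma\delta}$ sets. For $m<n$, Theorem 3.2 settles the question for measures, and Theorem 4.3 gives sufficient conditions when $m\ge2$. Note that $f$ has a subgradient wherever $\ell\circ f$ is differentiable. A description for $m<n$ must therefore exclude the null sets, discovered by Preiss [13], that contain a differentiability point of every real Lipschitz function.
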